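# Interference Channel with an Out-of-Band Relay over Orthogonal Links: When Are Separation and Forwarding Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-user Gaussian interference channel (IC) is assisted by an out-of-band relay through four orthogonal links, with fixed capacities $B_1,B_2$ from the sources and $C_1,C_2$ to the destinations. Sahin, Simeone and Erkip proved that separable operation is optimal for every IC if $C_1\le B_1$ and $C_2\le B_2$. We replace this sufficient condition by a complete classification of the link capacities.

Separable operation is optimal for every Gaussian IC if and only if $(B_1-C_1)(B_2-C_2)\ge0$. Otherwise, say when $B_1<C_1$ and $B_2>C_2$, signal relaying combined with interference forwarding is optimal for every Gaussian IC if and only if $B_1+B_2\le C_1+C_2$ or $B_1=0$.

For all remaining link capacities, we exhibit Gaussian ICs, with weak cross gains and one low-power source, on which forwarding and linear network coding at the relay are strictly suboptimal, whatever codes the sources use. They are outperformed by a relay that uses part of the desired message to choose how to describe the interference. The loss of forwarding never exceeds half a bit per user.

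## I. Introduction

Terminals with a second radio interface can obtain help from a relay outside the band in which they interfere. A designer would like to choose the role of the relay from the quality of its own links alone. This is especially attractive because the capacity region of the underlying interference channel is unknown in general.

We study this question for the IC with an out-of-band relay (IC-OBR) of Sahin, Simeone and Erkip [1]. In their Type-I model, the out-of-band relay channel (OBRC) consists of four orthogonal links. The relay may carry fresh data to the intended destination, which is *signal relaying*. It may also tell a destination about the unintended transmission, which is *interference forwarding* [1], [2]. Operation is *separable* if the IC and the OBRC carry independent information.

The main result of [1], Proposition 3 there, states that separable operation is optimal for every IC when both relay-to-destination links are bottlenecks. For other link capacities, [1] obtains capacity results under strong or mixed interference conditions. Later work gave constant-gap results for related models. Tian and Yener [3] treat the symmetric capacity when the OBRC consists of a multiple access channel and a broadcast channel. Zhou and Yu [4] treat a relay that overhears the IC, in a weak-relay regime. To our knowledge, no necessary and sufficient condition has been given for the Type-I model.

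A second related line of work concerns rate-limited descriptions of a channel state [5]. Bursty transmission is known to improve compression-based relaying at low power [6], and a transmission schedule can itself carry data [7]. Lapidoth, Wang and Yan [8] show that a helper who knows the message can outperform one who does not. In their setting the help reaches the encoder and the helper learns the message for free. Here the relay cannot reach the sources, and whatever it learns consumes link capacity.

Our main contribution is Theorem 1. It determines exactly which link capacities make separation optimal for every Gaussian IC, and which make forwarding optimal for every Gaussian IC. The positive statements are exact reductions to simpler channels. Like the result of [1], they are not single-letter formulas in general. The negative statement for forwarding holds against arbitrary codebooks and block lengths. Its proof builds on the transportation methods of Polyanskiy and Wu [9] and of Bai, Wu and Özgür [10].

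Section II describes the model. Section III gives bounds and capacity results for fixed and variable bandwidth allocation, and Section IV concludes. The longer proofs are in the Appendix.

*Notation:* Logarithms are natural and $\mathsf C(x)=\frac12\log(1+x)$. The Euclidean norm is $|\cdot|$, and $\|A\|=(\mathbb E|A|^2)^{1/2}$. For a rate region $\mathcal A$, we write $\mathcal A\oplus(r_1,r_2)$ for the set of nonnegative pairs $(R_1,R_2)$ with $((R_1-r_1)^+,(R_2-r_2)^+)\in\mathcal A$.

## II. System Model

### A. IC-OBR Type-I

Source $S_i$ sends a uniform message $W_i$ of rate $R_i$ to destination $D_i$. The two messages are independent. Over $n$ uses, the IC is

$$Y_1=X_1+a_{21}X_2+Z_1,\qquad Y_2=a_{12}X_1+X_2+Z_2.$$

Here $a_{12},a_{21}\ge0$, and $Z_1,Z_2$ are independent standard Gaussian vectors in $\mathbb R^n$. The input $X_i$ is a function of $W_i$ with $\mathbb E|X_i|^2\le nP_i$, where $P_i>0$.

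The links $S_i\to R$ and $R\to D_i$ are independent Gaussian channels. As in [1], their capacities per use of the IC are

$$B_i=\eta_{iR}\mathsf C(b_i^2P_{iR}),\qquad C_i=\eta_{Ri}\mathsf C(c_i^2P_{Ri}).$$

The gains are $b_i,c_i$, the powers $P_{iR},P_{Ri}$ are per use of the link, and the relative bandwidths $\eta_{iR},\eta_{Ri}$ sum to $\eta$. The bandwidths are fixed except in Section III-E.

The relay observes $M_i$ on the link from $S_i$ and maps $(M_1,M_2)$ to two codewords. Destination $D_i$ receives $L_i$ from the relay and decodes from $(Y_i,L_i)$. Thus $(W_1,M_1)$ is independent of $(W_2,M_2)$, and $(L_1,L_2)$ depends on the other variables only through $(M_1,M_2)$. Moreover,

$$I(W_i;M_i)\le nB_i,\qquad I(M_1,M_2;L_i)\le nC_i.\tag{1}$$

The capacity region $\mathcal R$ is the closure of the set of rates achievable with vanishing average error probability.

### B. Separable and Forwarding Operation

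We use three reference channels without a relay:

- $\mathcal R_{\rm IC}$ is the capacity region of the IC.
- $\mathcal R_{\rm Z}$ is the capacity region of the IC with $a_{21}$ replaced by $0$.
- $\mathcal F(r)$ is the capacity region of the IC with an added noiseless *cross link* of rate $r$ from $S_2$ to $D_1$.

These regions are compact and convex, and $\mathcal F(0)=\mathcal R_{\rm IC}\subseteq\mathcal R_{\rm Z}$. Separable operation achieves

$$\mathcal R_{\rm sep}=\mathcal R_{\rm IC}\oplus(\min\{B_1,C_1\},\min\{B_2,C_2\}).$$

We call a code a *forwarding code* if, for $j=1,2$, the relay's codeword to $D_j$ is determined by

$$f_{1j}(M_1)+f_{2j}(M_2),$$

where $f_{1j},f_{2j}$ are arbitrary maps into a finite abelian group of order at most $e^{nC_j}$. The sources and destinations are unrestricted. Let $\mathcal R_{\rm fw}$ be the closure of the set of rates achieved by forwarding codes.

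Product groups let the relay decode or compress each observation and concatenate the resulting indices. The class therefore contains the signal relaying and interference forwarding scheme of [1, Prop. 2]. It also contains linear network coding of such indices.

If $(B_1-C_1)(B_2-C_2)<0$, we label the users so that

$$B_1<C_1,\qquad B_2>C_2.\tag{2}$$

Following [1], we call (2) the *excess rate regime* and set

$$R_{\rm ex}=\min\{C_1-B_1,\ B_2-C_2\}.$$

## III. Analysis of IC-OBR Type-I

### A. Outer Bounds

**Proposition 1 (Outer bounds):** For every IC and all link capacities,

$$\mathcal R\subseteq\mathcal R_{\rm IC}\oplus(C_1,C_2),\tag{3}$$

$$\mathcal R\subseteq\mathcal R_{\rm IC}\oplus(B_1,B_2),\tag{4}$$

$$\mathcal R\subseteq\mathcal R_{\rm Z}\oplus(B_1,C_2).\tag{5}$$

If $B_2\ge C_2$, then also

$$\mathcal R\subseteq\mathcal F(B_2-C_2)\oplus(B_1,C_2).\tag{6}$$

*Proof:* Appendix B.

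**Remark 1:** Bounds (3) and (5) follow from [1, Prop. 1]. For (4) and (6), we use signals on the OBRC as a time-sharing variable. Conditioning on the contents of a link is a familiar device in the study of edge removal [11].

### B. Achievable Rate Regions

We first determine what forwarding can achieve. We then introduce *steered forwarding*. In this scheme, $S_1$ tells the relay a submessage that $D_1$ can decode from the IC alone. The relay uses it only to select its description of $X_2$.

**Proposition 2 (Forwarding and steered forwarding):** Assume (2).

(a) For every IC, $\mathcal R_{\rm fw}=\mathcal F(R_{\rm ex})\oplus(B_1,C_2)$. This region is achieved using rate $C_2+R_{\rm ex}$ on the link $S_2\to R$.

(b) Let $(U,X_1,X_2,V)$ have a law of the form $p(u,x_1)p(x_2)p(v|u,x_2)$, where $X_1,X_2\in\mathbb R^n$ satisfy the power constraints. Suppose that $0\le s\le B_1$, $\rho\ge0$, and

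$$ns<I(U;Y_1),\qquad I(V;X_2|U)\le n(C_1-B_1+s),\qquad n\rho\le I(X_2;Y_2).$$

If the link $S_2\to R$ supports rate $C_2+\rho$, then $\mathcal R$ contains

$$\Big(B_1+\tfrac1nI(X_1;Y_1|U,V),\ C_2+\rho\Big).$$

*Proof:* Appendix C.

### C. Review of Capacity Results

**Theorem 1:** Fix the four link capacities of an IC-OBR Type-I.

(i) $\mathcal R=\mathcal R_{\rm sep}$ for every Gaussian IC if and only if $(B_1-C_1)(B_2-C_2)\ge0$.

(ii) In the remaining regime (2), $\mathcal R=\mathcal R_{\rm fw}$ for every Gaussian IC if and only if $B_1+B_2\le C_1+C_2$ or $B_1=0$.

Part (i) follows from Proposition 3, and part (ii) from Propositions 4 and 5. Proposition 6 bounds the loss of forwarding when it is not optimal.

### D. Capacity Results for Fixed OBRC Bandwidth Allocation

#### 1) Separable operation

**Proposition 3 (Separability):**

(a) If $(B_1-C_1)(B_2-C_2)\ge0$, then $\mathcal R=\mathcal R_{\rm sep}$ for every IC.

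(b) Under (2), a given IC has $\mathcal R=\mathcal R_{\rm sep}$ if and only if $\mathcal R_{\rm IC}=\mathcal R_{\rm Z}$. This equality fails whenever $0<a_{21}<1$.

*Proof:* In (a), either $C_i\le B_i$ for both users or $B_i\le C_i$ for both. Apply (3) or (4), respectively.

In (b), sufficiency follows from (5). For necessity, note that a cross link of rate $\mathsf C(P_2)$ can carry $W_2$, so $\mathcal F(\mathsf C(P_2))\supseteq\mathcal R_{\rm Z}$. Time sharing with $\theta=\min\{1,R_{\rm ex}/\mathsf C(P_2)\}>0$ gives

$$\mathcal F(R_{\rm ex})\supseteq(1-\theta)\mathcal R_{\rm IC}+\theta\mathcal R_{\rm Z}.$$

If $\mathcal R=\mathcal R_{\rm sep}$, the left side equals $\mathcal R_{\rm IC}$ by Proposition 2(a). Comparing support functions then gives $\mathcal R_{\rm Z}\subseteq\mathcal R_{\rm IC}$.

Finally, $\mathcal R_{\rm Z}$ contains $(\mathsf C(P_1),\mathsf C(P_2/(1+P_1)))$. To achieve this pair, $D_2$ treats interference as noise if $a_{12}\le1$ and decodes both messages otherwise. By the corner point theorem [9, Thm. 7], if $0<a_{21}\le1$ and $(\mathsf C(P_1),R_2)\in\mathcal R_{\rm IC}$, then $R_2\le\mathsf C(a_{21}^2P_2/(1+P_1))$. The two regions therefore differ for $0<a_{21}<1$. $\Box$

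#### 2) Excess rate regime

**Proposition 4 (Forwarding is optimal):** Assume (2), and either $B_1+B_2\le C_1+C_2$ or $B_1=0$. Then, for every IC,

$$\mathcal R=\mathcal R_{\rm fw}=\mathcal F(R_{\rm ex})\oplus(B_1,C_2).$$

*Proof:* By Proposition 2(a), only the converse is needed. If $B_1+B_2\le C_1+C_2$, then $R_{\rm ex}=B_2-C_2$ and (6) applies.

Otherwise $B_1=0$ and $R_{\rm ex}=C_1$. By (1), $W_1$ is then independent of $(W_2,L_1)$, and $I(L_1;X_2)\le nC_1$. Fano's inequality gives $nR_1\le I(X_1;Y_1|L_1)+o(n)$. Bound $R_2$ by (8) in Appendix B, and apply Lemma 1(a) of Appendix A with $V=L_1$ and constant $Q$. $\Box$

**Proposition 5 (Forwarding can be strictly suboptimal):** Assume $0<B_1<C_1$ and $B_1+B_2>C_1+C_2$. There is $P^*>0$ such that, for each $0<P_1\le P^*$, there is $a^*>0$ with the following property. If

$$a_{21}>0,\qquad a_{12}+a_{21}\le a^*,\qquad P_2=1/a_{21}^2,$$

then $\mathcal R_{\rm fw}$ is a proper subset of $\mathcal R$.

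*Proof:* Appendix D.

**Remark 2:** The intuition is as follows. At low power, $S_1$ should concentrate its energy in a few dimensions, so that the interference in those dimensions can be described accurately. With forwarding, these dimensions are agreed upon in advance. With steering, their choice carries data, which frees capacity on the link $R\to D_1$. The main step of the proof, Lemma 3, shows that every nearly optimal input leaves room for such data.

For the next result, let $\{i,j\}=\{1,2\}$, $p_i=P_i/(1+a_{ij}^2P_i)$, and

$$\alpha_i=\mathsf C(p_i),\qquad \beta_i=\mathsf C(P_i+a_{ji}^2P_j),\qquad \gamma_i=\mathsf C(p_i+a_{ji}^2P_j).$$

Let $\mathcal O$ be the set of nonnegative pairs satisfying

$$\begin{aligned}
r_i&\le\mathsf C(P_i),\qquad i=1,2,\\
r_1+r_2&\le\min\{\alpha_1+\beta_2,\ \alpha_2+\beta_1+R_{\rm ex},\ \gamma_1+\gamma_2+R_{\rm ex}\},\\
2r_1+r_2&\le\alpha_1+\beta_1+\gamma_2+R_{\rm ex},\\
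r_1+2r_2&\le\alpha_2+\beta_2+\gamma_1+R_{\rm ex}.
\end{aligned}\tag{7}$$

**Proposition 6 (Forwarding is within half a bit):** Under (2), for every Gaussian IC,

$$\mathcal R\subseteq\mathcal O\oplus(B_1,C_2)\subseteq\mathcal R_{\rm fw}\oplus\big(\tfrac12\log2,\ \tfrac12\log2\big).$$

*Proof:* Appendix E, which adapts the arguments of [12], [13].

### E. Capacity Results for Variable OBRC Bandwidth Allocation

Assume that all four links have positive signal-to-noise ratio. Let $u_i=1/\mathsf C(b_i^2P_{iR})$ and $v_i=1/\mathsf C(c_i^2P_{Ri})$ be the bandwidths needed per unit of rate.

**Proposition 7:** Suppose that $u_1/u_2$ lies in the closed interval with endpoints $1$ and $v_1/v_2$. Then separable operation is optimal under variable allocation for every IC. The capacity region is the union of $\mathcal R_{\rm IC}\oplus(r_1,r_2)$ over nonnegative $r_1,r_2$ with $\sum_i(u_i+v_i)r_i\le\eta$.

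*Proof:* Fix an allocation. By Proposition 3(a) and the symmetry of the hypothesis, we may assume (2). Put $x=C_1-B_1$ and $y=B_2-C_2$. Signal relaying at rates $(B_1,C_2)$ leaves bandwidth $v_1x+u_2y$ unused.

If $u_1\le u_2$, this bandwidth suffices to raise the relayed rates to $(B_1+R_{\rm ex},C_2)$. The resulting region contains $\mathcal R$, by (3) if $x\le y$, and by (6) and Lemma 1(c) otherwise.

If $u_1>u_2$, then $u_1/u_2\le v_1/v_2$, so $u_1x\le u_2y$ or $v_2y\le v_1x$. In the first case, the relayed rates $(C_1,C_2)$ are feasible and (3) applies. In the second, $(B_1,B_2)$ is feasible and (4) applies. $\Box$

**Remark 3:** The hypothesis holds in particular when $b_i^2P_{iR}=c_i^2P_{Ri}$ for both users. The variable-allocation result [1, Prop. 6] uses different conditions on the links and requires a symmetric IC with strong interference.

## IV. Concluding Remarks

For fixed bandwidths, we have classified the Type-I link capacities according to whether separation or forwarding is optimal irrespective of the Gaussian IC. Signal relaying and interference forwarding do not exhaust the useful roles of the relay, even when all its links are orthogonal.

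The gain proved for steering is small. Its significance is that it holds against all forwarding codes. For the link capacities of Proposition 5, the capacity region is determined here only to within half a bit per user. Its exact form remains open, as does a necessary and sufficient condition for separability under variable allocation.

## Appendix

### A. A Coding Lemma

Parts (a) and (b) below are standard arguments: state description as in [5], and hash-and-forward as in [14].

**Lemma 1:** Let $X_1,X_2\in\mathbb R^n$ satisfy the power constraints. Let $X_1$ and $(X_2,V)$ be independent given $Q$, and let the noise be independent of all four.

(a) If $I(V;X_2|Q)\le nr$, then $\frac1n\big(I(X_1;Y_1|V,Q),\ I(X_2;Y_2|Q)\big)\in\mathcal F(r)$.

(b) If $Q$ is constant and $V$ takes finitely many values, then $\big(r_1,\frac1nI(X_2;Y_2)\big)\in\mathcal F(r)$ whenever

$$0\le nr_1\le\min\{I(X_1;Y_1|V),\ I(X_1;Y_1)+nr-H(V|X_1,Y_1)\}.$$

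(c) For $r,d\ge0$, the region $\mathcal F(r+d)$ is contained in both $\mathcal F(r)\oplus(0,d)$ and $\mathcal F(r)\oplus(d,0)$.

*Proof:* We use random coding over $k\to\infty$ blocks of length $n$. Slack in the power and link constraints is obtained by leaving the IC idle for an arbitrarily small fraction of the time.

(a) Draw an i.i.d. sequence $Q^k$ known to all nodes. Given $Q^k$, draw independent codebooks from $p(x_1|q)$, $p(x_2|q)$ and $p(v|q)$.

We use the following consequence of the soft covering lemma [15]. If the $V$-codebook has rate above $I(V;X_2|Q)$ per block, an encoder knowing $(Q^k,X_2^k)$ can select a codeword $V^k$ so that the law of $(Q^k,X_2^k,V^k)$, averaged over codebooks, is within $o(1)$ of the i.i.d. law in total variation.

Source $S_2$ sends the selected index over the cross link. This selection is independent of the first codebook given $Q^k$. Threshold decoding therefore succeeds at rates per block below $I(X_1;Y_1,V|Q)=I(X_1;Y_1|V,Q)$ at $D_1$, and below $I(X_2;Y_2|Q)$ at $D_2$.

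(b) Source $S_2$ generates $V^k$ through $p(v|x_2)$ and sends its index among $e^{knr}$ random bins. Destination $D_1$ accepts a codeword $x_1^k$ if, for some $v^k$ in the bin, the two information densities $\imath(x_1^k;y_1^k)$ and $\imath(x_1^k;y_1^k,v^k)$, as well as $-\log p(v^k|x_1^k,y_1^k)$, are within $k\epsilon$ of their means.

The true codeword is accepted with probability tending to one. A wrong codeword is accepted together with the true $V^k$ with probability at most $e^{-k(I(X_1;Y_1|V)-\epsilon)}$. It is accepted together with another sequence with probability at most

$$e^{-k(I(X_1;Y_1)-\epsilon)}\,e^{k(H(V|X_1,Y_1)+\epsilon)}\,e^{-knr}.$$

The union bound proves the claim.

(c) Split the cross-link index of a code as $(V',V'')$, with $H(V')\le nr$ and $H(V'')\le nd+O(1)$. Up to $o(n)$, Fano's inequality gives

$$nR_1\le I(X_1;Y_1|V',V'')\le I(X_1;Y_1|V')+nd,$$

$$nR_2\le I(X_2;Y_2)\le I(X_2;Y_2|V'')+nd.$$

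Apply (a) with $V=V'$, first with $Q=V''$ and then with constant $Q$. $\Box$

### B. Proof of Proposition 1

Consider codes with vanishing error probability. We omit $o(n)$ terms. Since $I(W_i;L_i|Y_i)\le I(M_1,M_2;L_i)$, Fano's inequality and (1) give

$$nR_i\le I(X_i;Y_i)+nC_i.\tag{8}$$

Giving $(M_1,M_2)$ to $D_i$, and using $I(W_i;M_1,M_2)=I(W_i;M_i)$, gives

$$nR_i\le I(X_i;Y_i|M_1,M_2)+nB_i\le I(X_i;X_i+Z_i)+nB_i.\tag{9}$$

The last step reveals the other input and uses the Markov chain $M_i\to X_i\to X_i+Z_i$.

Now apply Lemma 1(a) with constant $V$. Bound (3) follows from (8). Bound (4) follows from (9) with $Q=(M_1,M_2)$, given which the inputs remain independent. Bound (5) follows from the last expression in (9) for user 1 and from (8) for user 2, with the lemma applied to the IC with $a_{21}=0$.

For (6), take $Q=(M_1,L_2)$ and $V=M_2$. The joint law factors as

$$p(w_1,m_1)\,p(w_2,m_2)\,p(l_2|m_1,m_2),$$

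so $X_1$ and $(X_2,V)$ are independent given $Q$. Define $c$ by

$$nc=I(W_2;Q)=I(W_2;L_2|M_1)\le nC_2.$$

Then

$$I(V;X_2|Q)\le I(M_2;W_2|Q)=I(W_2;M_1,M_2,L_2)-nc\le n(B_2-c).$$

Since $L_2$ depends on the other variables only through $(M_1,M_2)$, the first bound below is (9). The second is Fano's inequality:

$$nR_1\le nB_1+I(X_1;Y_1|V,Q),$$

$$nR_2\le I(W_2;Y_2,Q)=nc+I(X_2;Y_2|Q).$$

By Lemma 1(a) and (c), the rate pair lies, up to $o(1)$, in

$$\mathcal F(B_2-c)\oplus(B_1,c)\subseteq\mathcal F(B_2-C_2)\oplus(B_1,C_2).$$

The last region is closed and does not depend on the code. $\Box$

### C. Proof of Proposition 2

(a) For achievability, use channel codes to operate the four links as bit pipes. The relay passes fresh data at rates $B_1$ and $C_2$, and passes a cross-link index of rate $R_{\rm ex}$ from $S_2$ to $D_1$. This is feasible because $C_2+R_{\rm ex}\le B_2$ and $B_1+R_{\rm ex}\le C_1$.

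If $R_{\rm ex}=B_2-C_2$, the converse is (6). Otherwise $R_{\rm ex}=C_1-B_1$. For a forwarding code, put $V=f_{21}(M_2)$ and $J=f_{11}(M_1)+V$. Then $nR_1\le I(W_1;Y_1,J)+o(n)$, and

$$I(W_1;Y_1,J)\le I(W_1;Y_1,V,M_1)\le I(X_1;Y_1|V)+nB_1.$$

Given $M_1$, the variables $J$ and $V$ determine each other. Hence also

$$\begin{aligned}
I(W_1;Y_1,J)&\le I(X_1;Y_1)+H(J)-H(J|W_1,M_1,Y_1)\\
&\le I(X_1;Y_1)+nC_1-H(V|X_1,Y_1).
\end{aligned}$$

If $R_1>B_1$, Lemma 1(b) and (8) for user 2 finish the proof. If $R_1\le B_1$, Lemma 1(a) and (8) suffice.

(b) Split $W_1$ into a direct part of rate $B_1-s$, a steering part of rate $s$, and a remainder. Split $W_2$ into a direct part of rate $C_2$ and an IC part of rate $\rho$.

For each value of the steering part, draw an i.i.d. sequence $U^k$. Given this sequence, draw an $X_1$-codebook for the remainder and a $V$-codebook. Draw the $X_2$-codebook independently.

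Source $S_1$ sends its direct and steering parts to the relay, and $S_2$ sends all of $W_2$. The relay then knows $U^k$ and $X_2^k$. It selects $V^k$ as in Lemma 1(a), with $Q=U$. It sends $D_1$ the selected index and the direct part of $W_1$, at total rate

$$(C_1-B_1+s)+(B_1-s)=C_1.$$

It sends $D_2$ the direct part of $W_2$.

Since $ns<I(U;Y_1)$, destination $D_1$ decodes the steering part from $Y_1^k$ alone. It then recovers $V^k$ and decodes the remainder at any rate below $\frac1nI(X_1;Y_1|U,V)$. Destination $D_2$ decodes its IC part from $Y_2^k$. $\Box$

### D. Proof of Proposition 5

We use two published results. Here $G$ is a standard Gaussian vector in $\mathbb R^n$, and $D(A\|G)$ is the relative entropy between the laws of $A$ and $G$.

- **Talagrand's inequality [16].** A random vector $A$ can be coupled with $G$ so that $\|A-G\|^2\le2D(A\|G)$.
- **The I-MMSE relation [17].** If $X$ is square integrable and independent of $G$, and $Y_t=\sqrt tX+G$, then $I(X;Y_t)=\frac12\int_0^t\|X-\mathbb E[X|Y_\tau]\|^2\,d\tau$.

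The next lemma is a version of the continuity principle of [9].

**Lemma 2:** Let $A,A'$ be square integrable, with $\|A-A'\|\le\delta\sqrt n$. Let $Z$ be standard Gaussian and independent of $(A,A',V)$. Then

$$|h(A+Z|V)-h(A'+Z|V)|\le n(\delta+\delta^2/2).$$

*Proof:* Let $f_v$ be the density of $A+Z$ given $V=v$. The function $\log f_v(y)+|y|^2/2$ is a log-Laplace transform, hence convex. Therefore

$$\log f_v(y)-\log f_v(y+w)\le|\nabla\log f_v(y)|\,|w|+|w|^2/2.$$

Also, $\nabla\log f_V(A+Z)=-\mathbb E[Z|A+Z,V]$ has second moment at most $n$. Substitute $y=A+Z$ and $w=A'-A$, and take expectations. The Cauchy–Schwarz inequality and the bound $h(A'+Z|V)\le-\mathbb E\log f_V(A'+Z)$ give one direction. The other follows by symmetry. $\Box$

#### An auxiliary problem

Write $P=P_1$ and assume $P\le1$. Let $T$ and $Z$ be standard Gaussian vectors in $\mathbb R^n$, where $T$ represents the interference. Call $(X,V)$ *$r$-admissible* if $X$, $(T,V)$ and $Z$ are mutually independent and

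$$\mathbb E|X|^2\le nP,\qquad I(V;T)\le nr.$$

The *value* of the pair is $\frac1nI(X;X+T+Z|V)$. Let $\phi(r)$ be the supremum of the values over all dimensions and all $r$-admissible pairs.

Adding a constant vector to $X$ preserves the value, so we may require full power, $\mathbb E|X|^2=nP$. For a full-power pair, define the *entropy deficit*

$$\Delta=\tfrac12\log\big(2\pi e(2+P)\big)-\tfrac1nh(X+T+Z)\ge0.$$

The function $\phi$ is nondecreasing and at most $\mathsf C(P)$. Concatenating independent pairs shows that it is midpoint concave, and hence concave on $(0,\infty)$.

For a lower bound, work in dimension $m$. Put a Gaussian input of power $mP$ in the first coordinate. Let $V$ be a Gaussian observation of the first coordinate of $T$, with residual variance $e^{-2mr}$. Using $\log(1+x)\ge x-x^2/2$, we obtain

$$\phi(r)\ge\frac1m\mathsf C\Big(\frac{mP}{1+e^{-2mr}}\Big)\ge\frac P2-\frac P2e^{-2mr}-\frac{mP^2}4.\tag{10}$$

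The following lemma shows that values close to $P/2$ require an entropy deficit, uniformly in the dimension.

**Lemma 3:** Let $P\le1$ and $\sigma^2=\frac12e^{-2r}$. The value of every full-power $r$-admissible pair is at most

$$\min\Big\{\mathsf C(P)-\Delta,\ \ \frac P2-\frac{\sigma^2P}4+\frac{2\sqrt\Delta}{\sigma}\Big\}.\tag{11}$$

*Proof:* *(i) Consequences of a small deficit.* Let $Y_t=\sqrt tX+G_0$, with $G_0$ an independent standard Gaussian vector, and put

$$g(t)=\frac1n\Big\|\mathbb E[X|Y_t]-\frac{\sqrt tP}{1+tP}Y_t\Big\|^2.$$

The linear estimator in this expression has mean square error $nP/(1+tP)$. Orthogonality and the I-MMSE relation give

$$\mathsf C(tP)-\frac1nI(X;Y_t)=\frac12\int_0^tg(\tau)\,d\tau.\tag{12}$$

The left side equals $\frac1nD\big(Y_t/\sqrt{1+tP}\,\big\|\,G\big)$. It is nondecreasing in $t$ and equals $\Delta$ at $t=1/2$. The value of the pair is at most $\frac1nI(X;X+Z)$, so taking $t=1$ proves the first bound in (11).

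Since $\sigma^2\le1/2$, (12) provides $t\in[\sigma^2/4,\sigma^2]$ with $g(t)\le8\Delta/(3\sigma^2)$. Fix this $t$. By Talagrand's inequality, there is a standard Gaussian $G$ with $X\to Y_t\to G$ and

$$\big\|Y_t/\sqrt{1+tP}-G\big\|\le\sqrt{2n\Delta}.$$

Put $\kappa=\sqrt tP/\sqrt{1+tP}$, so that $\kappa\le\sigma\le1/(2\sigma)$. The triangle inequality gives

$$\|\mathbb E[X|Y_t]-\kappa G\|\le\sqrt{\frac{8n\Delta}{3\sigma^2}}+\kappa\sqrt{2n\Delta}\le\frac{2\sqrt{2n\Delta}}\sigma.\tag{13}$$

*(ii) A bound in terms of the residual interference.* Let $N=T+Z$ and $\hat T=\mathbb E[T|N,V]$. Let $\nu$ be the conditional law of $T-\hat T$ given $(N,V)$, and define

$$\Lambda_\nu(x)=\log\int e^{\langle x,\xi\rangle}\,\nu(d\xi)\ge0.$$

If $f_V$ is the conditional density of $N$ given $V$, Bayes' rule gives

$$\log\frac{f_V(N)}{f_V(N+x)}=\frac{|x|^2}2+\langle x,N-\hat T\rangle-\Lambda_\nu(x).$$

The vector $N-\hat T$ has mean zero and is independent of $X$. Since $h(X+N|V)\le-\mathbb E\log f_V(N+X)$, it follows that

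$$I(X;X+N|V)\le\frac{nP}2-\mathbb E\Lambda_\nu(X).\tag{14}$$

Because $N$ and $V$ are independent given $T$, we have $I(T;N,V)\le\frac n2\log2+nr$. Also, $\hat T$ is at least as accurate as the estimator $N/2$. Writing $m_2(\nu)=\int|\xi|^2\nu(d\xi)$, we conclude that

$$\mathbb Eh(\nu)=h(T|N,V)\ge\frac n2\log(2\pi e\sigma^2),\qquad \mathbb E\,m_2(\nu)\le\frac n2.\tag{15}$$

In particular, $\nu$ almost surely has finite differential entropy and finite second moment.

*(iii) Coupling the input with the residual interference.* Fix such a realization of $\nu$. Talagrand's inequality applied to $\xi/\sigma$, with $\xi\sim\nu$, gives a coupling with

$$\frac{m_2(\nu)}{\sigma^2}+n-\frac2\sigma\mathbb E\langle G,\xi\rangle\le\frac{m_2(\nu)}{\sigma^2}+n\log(2\pi\sigma^2)-2h(\nu).$$

Equivalently,

$$\mathbb E\langle G,\xi\rangle\ge\sigma\Big(n+h(\nu)-\frac n2\log(2\pi e\sigma^2)\Big).\tag{16}$$

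This is a linearized form of [10, Thm. 2.1].

Join this coupling to the one from (i), forming a Markov chain $X\to Y_t\to G\to\xi$. Then

$$I(X;\xi)\le I(X;Y_t)\le\frac{ntP}2,\qquad \mathbb E\langle X,\xi\rangle=\mathbb E\big\langle\mathbb E[X|Y_t],\xi\big\rangle.$$

The variational inequality for relative entropy gives

$$\Lambda_\nu(x)\ge\mathbb E[\langle x,\xi\rangle|X=x]-D(P_{\xi|X=x}\|\nu).$$

Integrating over $x$ and using (13), we find

$$\int\Lambda_\nu\,dP_X\ge\kappa\,\mathbb E\langle G,\xi\rangle-\frac{2\sqrt{2n\Delta\,m_2(\nu)}}\sigma-\frac{ntP}2.$$

Insert (16) and average over $\nu$, which is independent of $X$ in (14). By (15) and Jensen's inequality,

$$\frac1n\mathbb E\Lambda_\nu(X)\ge\kappa\sigma-\frac{tP}2-\frac{2\sqrt\Delta}\sigma.$$

Since $tP\le1/2$, we have $\kappa\ge\frac45\sqrt tP$. With $z=\sqrt t/\sigma\in[\frac12,1]$, this yields

$$\kappa\sigma-\frac{tP}2\ge\sigma^2P\Big(\frac{4z}5-\frac{z^2}2\Big)\ge\frac{\sigma^2P}4.$$

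Substitution in (14) proves the second bound in (11). $\Box$

#### Step 1: Choice of constants

The hypotheses of Proposition 5 give $0<R_{\rm ex}=C_1-B_1<B_2-C_2$. Set $\sigma^2=\frac12e^{-2(R_{\rm ex}+1)}$. Choose a positive integer $m$ with $e^{-2mR_{\rm ex}}\le\sigma^2/16$, and let $P^*=\sigma^2/(8m)$. For $P\le P^*$, (10) gives

$$\phi(R_{\rm ex})\ge\frac P2-\frac{\sigma^2P}{16}.$$

Let $r\in[R_{\rm ex},R_{\rm ex}+1]$, and consider a full-power $r$-admissible pair whose value is within $\sigma^2P/16$ of $\phi(r)$. Its value is at least $P/2-\sigma^2P/8$. Lemma 3, applied at rate $R_{\rm ex}+1$, forces

$$\Delta\ge\Delta_0:=\big(\sigma^3P/16\big)^2.\tag{17}$$

The first bound in (11) now gives $\phi(R_{\rm ex})\le\mathsf C(P)-\Delta_0$. On the other hand, $\phi(r)\to\mathsf C(P)$ as $r\to\infty$, by the first inequality in (10) with $m=1$.

Set $s=\min\{B_1,\Delta_0/2\}\in(0,1)$. Since $\phi$ is concave and nondecreasing, and has not reached its limit at $R_{\rm ex}$,

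$$\Gamma:=\phi(R_{\rm ex}+s)-\phi(R_{\rm ex})>0.$$

Take $a^*=\Gamma/3<1$. These constants do not depend on $a_{12}$ or $a_{21}$.

Now fix an IC as in the proposition, and put

$$\delta=a_{12}+a_{21},\qquad \rho=\mathsf C\Big(\frac{P_2}{1+a_{12}^2P}\Big),\qquad R^*=\big(B_1+\phi(R_{\rm ex})+\Gamma,\ C_2+\rho\big).$$

#### Step 2: Steering achieves $R^*$ if the link $S_2\to R$ supports rate $C_2+\rho$

Let $0<\epsilon\le\sigma^2P/16$. Choose a full-power $(R_{\rm ex}+s)$-admissible pair $(X,V)$ with value at least $\phi(R_{\rm ex}+s)-\epsilon$. It satisfies (17).

Replace the pair by many independent copies, and again denote the total dimension by $n$. The value and the deficit are unchanged. By the $L^1$ law of large numbers, $|X|/\sqrt n\to\sqrt P$ in mean square as the number of copies grows.

Let $U$ be an independent, uniformly distributed orthogonal matrix. Set

$$X_1=UX,\qquad a_{21}X_2=UT,\qquad Z_1=UZ.$$

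By rotational invariance, $X_2\sim\mathcal N(0,P_2I_n)$ is independent of $(U,X_1)$, and $Z_1$ is standard Gaussian and independent of $(U,X_1,X_2,V)$. The joint law has the form required in Proposition 2(b). Since $Y_1=U(X+T+Z)$,

$$I(V;X_2|U)\le n(R_{\rm ex}+s),\qquad \tfrac1nI(X_1;Y_1|U,V)\ge\phi(R_{\rm ex}+s)-\epsilon.$$

Also $I(X_2;Y_2)\ge n\rho$, by linear estimation of the Gaussian input $X_2$ from $Y_2$.

It remains to check that $ns<I(U;Y_1)$. The vector $UX$ has the law of $|X|\,G/|G|$, with $G$ standard Gaussian and independent of $X$. Its mean square distance from $\sqrt PG$ under this coupling is $\mathbb E(|X|-\sqrt P|G|)^2=o(n)$. Lemma 2 therefore gives

$$h(Y_1)\ge\tfrac n2\log\big(2\pi e(2+P)\big)-o(n).$$

Since $h(Y_1|U)=h(X+T+Z)$, sufficiently many copies give

$$\tfrac1nI(U;Y_1)\ge\Delta_0-o(1)>s.$$

Apply Proposition 2(b) and let $\epsilon\to0$.

#### Step 3: $R^*\notin\mathcal R_{\rm fw}$

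Suppose $(r_1,\rho)\in\mathcal F(R_{\rm ex})$. Then there are codes whose cross-link index $V$ satisfies $H(V)\le nR_{\rm ex}$, and for which

$$nr_1\le I(X_1;Y_1|V)+o(n),\qquad n\rho\le I(X_2;X_2+Z_2)+o(n).$$

As in [9], we approximate the interference by a Gaussian vector. For $A=(X_2+Z_2)/\sqrt{1+P_2}$,

$$D(A\|G)\le n\mathsf C(P_2)-I(X_2;X_2+Z_2)\le n\mathsf C(a_{12}^2P)+o(n)\le\frac{na_{12}^2}2+o(n).$$

By Talagrand's inequality, we can generate from $A$ a standard Gaussian vector $T$ with $\|A-T\|\le(a_{12}+o(1))\sqrt n$.

Put $q=(1+a_{21}^2)^{-1/2}$. Since $a_{21}^2P_2=1$, we have $A=qa_{21}(X_2+Z_2)$, and so

$$\tfrac1n\|a_{21}X_2-A\|^2\le(1-q)^2+(1-q^2)=2(1-q)\le a_{21}^2.$$

Thus $\|a_{21}X_2-T\|\le(\delta+o(1))\sqrt n$.

The triple $(X_2,T,V)$ is independent of $(X_1,Z_1)$, and $I(V;T)\le H(V)$. Hence $(X_1,V)$ is $R_{\rm ex}$-admissible. Apply Lemma 2 to both terms of

$$I(X_1;Y_1|V)=h(X_1+a_{21}X_2+Z_1|V)-h(a_{21}X_2+Z_1|V),$$

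replacing $a_{21}X_2$ by $T$. Letting $n\to\infty$ gives

$$r_1\le\phi(R_{\rm ex})+2\delta+\delta^2<\phi(R_{\rm ex})+\Gamma.$$

By Proposition 2(a), $R^*\notin\mathcal R_{\rm fw}$.

#### Step 4: Meeting the given capacity $B_2$

By Proposition 2(a), $\mathcal R_{\rm fw}$ is compact and convex. Hence there is a linear functional $\ell$ with $\ell(R^*)>\ell(R^\circ)$, where $R^\circ$ maximizes $\ell$ over $\mathcal R_{\rm fw}$.

Use the scheme of Step 2 for a fraction $\theta$ of the time, and the scheme of Proposition 2(a) for $R^\circ$ otherwise. The link $S_2\to R$ must then carry rate

$$C_2+(1-\theta)R_{\rm ex}+\theta\rho.$$

This is below $B_2$ for small $\theta>0$, because $R_{\rm ex}<B_2-C_2$. Both schemes satisfy all the other constraints. Therefore $\theta R^*+(1-\theta)R^\circ$ belongs to $\mathcal R$. Its value under $\ell$ exceeds $\ell(R^\circ)$, so it does not belong to $\mathcal R_{\rm fw}$. $\Box$

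### E. Proof of Proposition 6

*Converse.* Let $(R_1,R_2)\in\mathcal R$, $r_1=(R_1-B_1)^+$ and $r_2=(R_2-C_2)^+$. There are independent inputs satisfying the power constraints for which, up to $o(n)$,

$$nr_1\le\min\{I(X_1;Y_1)+nR_{\rm ex},\ I(X_1;X_1+Z_1)\},$$

$$nr_2\le I(X_2;Y_2)\le I(X_2;X_2+Z_2).$$

If $R_{\rm ex}=C_1-B_1$, this follows from (8) and (9). Otherwise $(r_1,r_2)\in\mathcal F(R_{\rm ex})$ by (6), and it follows from Fano's inequality for the channel with a cross link. In particular, $r_i\le\mathsf C(P_i)$.

Use the genie signals $A_i=a_{ij}X_i+Z_j$ of [12], and let $\tau_i=\frac1nI(X_i;A_i)$. We have $h(Y_i|X_i)=h(A_j)$. Also, $X_i$ can be estimated linearly from $A_i$ with mean square error at most $np_i$. The Gaussian maximum entropy bound gives

$$\begin{aligned}
\tfrac1nI(X_i;Y_i)&\le\beta_i-\tau_j,\\
\tfrac1nI(X_i;Y_i)\le\tfrac1nI(X_i;Y_i,A_i)&\le\gamma_i+\tau_i-\tau_j,\\
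\tfrac1nI(X_i;X_i+Z_i)\le\tfrac1nI(X_i;X_i+Z_i,A_i)&\le\alpha_i+\tau_i.
\end{aligned}$$

Each remaining inequality in (7) is a sum of these bounds in which $\tau_1$ and $\tau_2$ cancel.

*Achievability.* We use the compact Han–Kobayashi theorem [18], [19, Thm. 6.4]. For a memoryless IC and any product law $p(u_1,x_1)p(u_2,x_2)$, it states that the region (7) without the terms $R_{\rm ex}$ is achievable when $\mathsf C(P_i),\alpha_i,\beta_i,\gamma_i$ are replaced, respectively, by

$$I(X_i;Y_i|U_j),\quad I(X_i;Y_i|U_1,U_2),\quad I(X_i,U_j;Y_i),\quad I(X_i,U_j;Y_i|U_i).$$

As in [13], take $X_i\sim\mathcal N(0,P_i)$ and $U_i=a_{ij}X_i+Z_i'$, with independent standard Gaussian $Z_i'$. The variance of $Y_i$ given $(X_i,U_j)$ is $1+a_{ji}^2p_j<2$. Each mutual information above is therefore at least the quantity it replaces minus $\frac12\log2$.

Now regard the cross link as part of the IC. Append an independent uniform link symbol to $X_2$, $U_2$ and $Y_1$, grouping channel uses so that its rate approaches $R_{\rm ex}$. This adds $R_{\rm ex}$ to the terms that replace $\beta_1$ and $\gamma_1$, and leaves the others unchanged.

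Consequently, subtracting $\frac12\log2$ from both coordinates of a point of $\mathcal O$ gives a point of $\mathcal F(R_{\rm ex})$, provided both coordinates remain nonnegative. If one becomes negative, the positive part of the pair is achieved by a single active user. Proposition 2(a) completes the proof. $\Box$
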